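\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}

\title{Oracle inequalities for a common break in panel data\\ under arbitrary serial dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

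\begin{document}
\maketitle

\begin{abstract}
We study a common mean break in $m$ series of length $n$, each with its own unknown serial dependence. The errors have stationary increments, and no mixing, ergodicity, or bound on the spectra is imposed. We first construct, from a single path, an estimator of the size of the break. Outside an event of vanishing probability, its mean squared error is at most $1+o(1)$ times that of the generalized least squares estimator that knows the covariances and uses any $o(n/\log n)$ consecutive observations around the break. The bound is non-asymptotic and uniform over the law of the errors. For sign-symmetric and time-reversible errors, which include all Gaussian ones, we then construct a confidence set for the date with finite-sample coverage. It discards a date at distance $h$ from the truth once an explicit signal, measured in the metric of the true covariances, exceeds a constant multiple of $\sqrt{m\log 2h}$. For every collection of Gaussian spectra, a signal of order $\sqrt m$ is necessary in the minimax sense, even when the spectra are known. Thus not knowing the $m$ spectra costs at most logarithmic factors in sample length and signal. The results cover panels that mix short memory, long memory, unit roots and cycles of unknown frequency.
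\end{abstract}

\section{Introduction}

The estimation of a level shift under correlated noise is a classical problem of time series analysis \citep{BT75}. When the covariances are known, its Gaussian maximum likelihood solution is generalized least squares (GLS). After differencing, the shift affects a single observation, and GLS amounts to interpolating the noise at that date from its neighbours, a problem solved by \citet{K41}. The attainable accuracy depends on the whole spectrum of the noise, and mostly on the frequencies where the spectrum is smallest.

For panel data, the basic model is
\begin{equation}\label{eq:model}
X_{kt}=\mu_k+\Delta_k I(t>\tau)+\varepsilon_{kt},\qquad 1\le k\le m,\quad 1\le t\le n,
\end{equation}
with a date $\tau$ shared by all series. \citet{Bai10} and \citet{HHRW15} analysed least squares and CUSUM estimators of $\tau$. \citet{BBM17} compared least squares with maximum likelihood and proposed confidence intervals that adapt to the size of the break. For dependent data they treat least squares only, under summable cumulants and the condition $n\|\Delta\|_2^2/m\to\infty$; see also \citet{BBM19}. They leave likelihood methods under dependence aside, since a likelihood requires a model for the dependence.

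Later work reduced the required signal $n\|\Delta\|_2^2$ from order $m$ to about $\sqrt m$. This was done by \citet{WS23} for observations independent over time, and by \citet{LCWW24} and \citet{WZLF26} for short-memory errors with non-degenerate long-run variances. \citet{BKL17} consider errors that are either stationary or integrated, and \citet{T15} shows that serial dependence can make the usual CUSUM weighting inconsistent in short panels. Finite-sample confidence sets are available when the observations are exchangeable within regimes \citep{HR26}. In each of these works the dependence is confined to a class chosen in advance.

We ask whether the accuracy of the \emph{correctly specified} Gaussian likelihood can be attained with \emph{no model} for the dependence. In a panel the answer has to be uniform over the law of the errors, because there are $m$ different laws and only one path from each. There are two obstacles. Without mixing, no part of the path is an independent training sample. Moreover, an error in removing the break adds a flat component to the estimated spectrum, and so erases the troughs that carry the information.

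We show that the answer is positive, at the cost of logarithmic factors.
\begin{itemize}
\item Theorem \ref{thm:size} is an oracle inequality with leading constant one for the size of the break. Equivalently, a missing value of an arbitrary stationary sequence can be interpolated from one path of length $n$ as accurately as by the best linear interpolator of length $o(n/\log n)$.
\item Theorems \ref{thm:date} and \ref{thm:lower} give upper and lower bounds for dating the break. Both are expressed through one functional of the jumps and the $m$ spectra, and both hold for every collection of Gaussian spectra. There is no restriction on $m$ relative to $n$.
\end{itemize}
The main step is deterministic. In any finite sequence, the entries at most positions are approximately determined by a family of regularized likelihood equations.

We know of no earlier inequality of this uniform, multiplicative kind for GLS or interpolation. Feasible GLS in the tradition of \citet{H63} is asymptotic for a fixed, regular spectrum. Universal prediction of ergodic processes \citep{O78} is not uniform over the law. Universal linear prediction \citep{SF99} is one-sided, with an additive regret that scales with the amplitude of the data. The adaptive filters of \citet{JN09} recover a signal of unknown structure, but in white Gaussian noise.

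Several of our tools are borrowed. The filter we use has as its transfer function the reciprocal of the spectral estimate of \citet{C69}. Comparing a date with its translates underlies the tests of \citet{A03} and \citet{CWZ21}. Estimation through pairwise comparisons goes back to Le Cam and Birg\'e \citep[see][]{B06}, and the lower bounds use random signs as in \citet{IS03}.

\medskip\noindent
{\bf Problem Formulation:} We observe \eqref{eq:model} and work with the increments
\[
Y_{kt}=X_{k,t+1}-X_{kt}=\Delta_kI(t=\tau)+\xi_{kt},\qquad \xi_{kt}=\varepsilon_{k,t+1}-\varepsilon_{kt},\qquad 1\le t<n .
\]
Fix $c^*\in(0,1/2)$ and let $L=\lfloor c^*n/3\rfloor\ge1$. The integer $\tau$ belongs to $\cT=\{t:3L<t<n-3L\}$, a set that contains all dates in $(c^*n,(1-c^*)n)$. We write $\one_t$ for the sequence equal to one at $t$ and zero elsewhere, and $\preceq$ for the positive semidefinite order. Unless stated otherwise, $c$ and $C$ are positive constants that depend at most on $c^*$.

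The table below locates the results and their proofs.
\begin{center}
\begin{tabular}{lll}
\hline
 & size of the break & date of the break\\ \hline
upper bound & Thm \ref{thm:size}, proof in Sec \ref{pf:size} & Thm \ref{thm:date}, proof in Sec \ref{pf:date}\\
lower bound & Prop \ref{prop:full}, proof in Sec \ref{pf:full} & Thm \ref{thm:lower}, proof in Sec \ref{pf:lower}\\
examples & & Exms \ref{ex:frac} and \ref{ex:cyc}\\ \hline
\end{tabular}
\end{center}

\section{Generalized least squares estimation of the break sizes}\label{sec:size}

In this section $\tau$ is known and each series is treated separately. We use the following assumptions, for every $k$.

\medskip\noindent
\textbf{(A1)} The sequence $(\xi_{kt})_{t\in\Z}$ is strictly stationary, with mean zero and finite variance.

\smallskip\noindent
\textbf{(A2)} Its finite-dimensional distributions have Lebesgue densities.

\medskip\noindent
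(A2) only serves to make certain matrices invertible, and no constant depends on it. It can be enforced by adding independent Gaussian noise of arbitrarily small variance to the data.

\medskip\noindent
{\bf The oracle information.} Let $\Sigma_{k,w}$ be the covariance matrix of $w$ consecutive values of $\xi_k$. For a finitely supported sequence $g$, put
\begin{equation}\label{eq:info}
\cI_{k,w}(g)=\frac1w\sum_{\Omega}g_\Omega^\top\Sigma_{k,w}^{-1}g_\Omega ,
\end{equation}
where $\Omega$ ranges over all intervals of $w$ integers and $g_\Omega$ is the restriction of $g$ to $\Omega$. A summand is the supremum of $\langle v,g\rangle^2/\mathrm{Var}\langle v,\xi_k\rangle$ over $v\neq0$ supported in $\Omega$, and such a supremum increases with the interval. An interval $\Omega_0$ of length $\ell\le w$ is contained in $w-\ell+1$ of the intervals $\Omega$. Therefore
\begin{equation}\label{eq:compare}
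\cI_{k,w}(g)\ge(1-\ell/w)\,g_{\Omega_0}^\top\Sigma_{k,\ell}^{-1}g_{\Omega_0}.
\end{equation}
For $g=\one_\tau$ and $\tau\in\Omega_0$, the last quadratic form equals $1/v_k(\Omega_0)$. Here $v_k(\Omega_0)$ is the variance of the GLS estimator of $\Delta_k$ computed from the increments in $\Omega_0$ with the true covariances.

\medskip\noindent
{\bf Imputing the noise.} We delete the increments at a set $\cD\subset\cT$ of one or two dates and reconstruct the noise there. The case of two dates is needed in Section \ref{sec:date}. Define directions $g_j$, $j\in J$, by
\[
\begin{array}{lll}
\cD=\{t\}: & J=\{0\}, & g_0=\one_t;\\
\cD=\{t,s\},\ t<s: & J=\{+,-\}, & g_\pm=\one_s\pm\one_t .
\end{array}
\]
The construction depends on a block length $w\le L$, a number $\gamma\in(0,1)$ and an offset $u\in\{-L,\dots,L\}$. Put $\omega=w/(\gamma L)$, and consider the window
\[
W_u=\{\min\cD-L-w+1+u,\ \dots,\ \max\cD+L+w-1+u\}\subset\{1,\dots,n-1\}.
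\]
For a sequence $z$ on $W_u$, let $H(z)$ be the matrix whose rows are the successive, overlapping blocks of $w$ consecutive entries of $z$. It has $M=\max\cD-\min\cD+2L+w\le n$ rows. Let $F$ be the $w\times w$ matrix that reverses the order of coordinates, and set
\begin{align*}
S(z)&=\tfrac12\{H(z)^\top H(z)+FH(z)^\top H(z)F\}, & T_j&=H(g_j)^\top H(g_j),\\
\Gamma_j(z)&=H(z)^\top H(g_j)+H(g_j)^\top H(z), & T(a)&=\textstyle\sum_{j\in J}a_j^2T_j\quad(a\in\R^J).
\end{align*}
By Lemma \ref{lem:basic} below,
\begin{equation}\label{eq:expand}
S\Big(z+\sum_ja_jg_j\Big)=S(z)+\sum_ja_j\Gamma_j(z)+T(a).
\end{equation}
Let $r=\lceil\log_2(2w)\rceil$. Let $\cG$ be the set of vectors $A\in\R^J$ whose coordinates are integer powers of two, with ratio in $[2^{-r},2^r]$ if there are two of them. We call $z$ \emph{balanced} if $S(z)$ is positive definite and the following two conditions hold.

\medskip\noindent
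\textbf{(B1)} For each $j\in J$, $\ [\tr\{S(z)^{-1}\Gamma_j(z)\}]^2\le16\,\omega\tr\{S(z)^{-1}T_j\}$.

\smallskip\noindent
\textbf{(B2)} For each $A\in\cG$, with $R=\{S(z)+T(A)\}^{-1}$,
\[
\sum_{j\in J}A_j\,|\tr\{R\,\Gamma_j(z)\}|\le\frac{1+\tr\{R\,T(A)\}}{500}.
\]
Up to constants, $-\log\det S(z)$ is the Gaussian log-likelihood of the blocks and their reversals, treated as independent and maximized over their covariance matrix. Thus (B1) says that the likelihood equations for the entries in $\cD$ nearly hold. Condition (B2) asks the same of the regularized likelihood, at every scale of regularization.

Let $\cB$ be the set of $y\in\R^J$ for which $Y_k-\sum_jy_jg_j$, restricted to $W_u$, is balanced. Define
\begin{equation}\label{eq:impute}
\hat y_j=\tfrac12\Big(\inf_{y\in\cB}y_j+\sup_{y\in\cB}y_j\Big),\qquad
\hat S=S\Big(Y_k-\sum_j\hat y_jg_j\Big),\qquad
\hat\sigma_j^2=\frac{500\,\omega}{\tr(\hat S^{-1}T_j)} .
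\end{equation}
For $\cD=\{\tau\}$, our estimator of $\Delta_k$ is GLS with the estimated matrix $\hat S$:
\begin{equation}\label{eq:fgls}
\hat\Delta_k=\frac{\tr\{\hat S^{-1}\Gamma_0(Y_k)\}}{2\tr\hat S^{-1}}=\frac1{b_0}\sum_{|i|<w}b_iY_{k,\tau+i},
\end{equation}
where $b_i$ is the sum of the $i$th diagonal of $\hat S^{-1}$. If $\cB$ is empty or unbounded, or if $\hat S$ is singular, we say that the imputation \emph{fails}, and set $\hat y_j=\hat\Delta_k=0$ and $\hat\sigma_j=\infty$. The balanced sequences form a $\sigma$-compact set, so all these quantities are measurable.

The block length is restricted only by the following condition, in which $c_0>0$ is a sufficiently small absolute constant.

\medskip\noindent
\textbf{(W)} $w\log(2w)\le c_0\gamma^3L$.

\begin{theorem}\label{thm:size}\textbf{Oracle inequality for the break size.}
Suppose (A1), (A2) and (W) hold. Take $\cD=\{\tau\}$, and draw the offset uniformly and independently of the data. For each $k$ there is an event $G$ with $\PP(G)\ge1-\gamma$ such that the following statements hold.

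\noindent{\bf (a)} $\displaystyle \E\big[(\hat\Delta_k-\Delta_k)^2I(G)\big]\le\frac{1+\gamma}{\cI_{k,w}(\one_\tau)}$.

\noindent{\bf (b)} On $G$ the interval $[\hat y_0-\hat\sigma_0,\hat y_0+\hat\sigma_0]$ contains $\Delta_k$, and $\displaystyle\E[\hat\sigma_0^2I(G)]\le\frac{C}{\gamma\,\cI_{k,w}(\one_\tau)}$.
\end{theorem}

\noindent\textbf{Discussion of Theorem \ref{thm:size}.}
Let $\Omega_0$ be an interval containing $\tau$, of length $\ell=o(n/\log n)$. Choose $\gamma=(\ell n^{-1}\log n)^{1/5}$ and $w=\lceil\ell/\gamma\rceil$. Then (W) holds for large $n$, and \eqref{eq:compare} gives
\begin{equation}\label{eq:sharp}
\PP(G)\to1,\qquad \E\big[(\hat\Delta_k-\Delta_k)^2I(G)\big]\le\{1+o(1)\}\,v_k(\Omega_0).
\end{equation}
Both statements are uniform over all laws satisfying (A1) and (A2), which may change with $n$. There is no additive remainder. The bound therefore keeps its force when $v_k(\Omega_0)$ is an exponentially small fraction of the variance of the noise.

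The quantity $Y_{k\tau}-\hat\Delta_k$ does not involve $Y_{k\tau}$ unless the imputation fails. So \eqref{eq:sharp} is also a statement about interpolating a missing value. Suppose the law is fixed and its linear interpolation error from the entire past and future is positive. Then $v_k(\Omega_0)$ decreases to that error as $\Omega_0$ increases to $\Z$, and the restriction on $\ell$ costs nothing asymptotically. If instead $\varepsilon_k$ is white noise, $v_k(\Omega_0)$ is of order $1/\ell$ at best, and the restriction costs a logarithmic factor.

Some restriction on $\ell$ is unavoidable. No estimator competes with an oracle that uses the whole sample.

\begin{prop}\label{prop:full}
Suppose the increments of one series are observed at the dates $\tau-p,\dots,\tau+p$, where $p\ge1$, and let $v$ be the variance of GLS based on all of them. For every estimator $\tilde\Delta$ and every $K>0$,
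\[
\inf\PP\big(|\tilde\Delta-\Delta|\le K\sqrt v\,\big)=0,
\]
where the infimum is over $\Delta\in\R$ and all Gaussian laws satisfying (A1) and (A2).
\end{prop}

\section{Adaptive inference for the common break date}\label{sec:date}

Now $\tau$ is unknown. The jumps may be far too small to be seen in any one series, so evidence has to be pooled. A small bias in each series would then accumulate over the panel. The next assumption allows us to avoid such a bias exactly.

\medskip\noindent
\textbf{(A3)} The sequences $\xi_1,\dots,\xi_m$ are independent. For each $k$, both $(-\xi_{kt})_t$ and $(\xi_{k,-t})_t$ have the same law as $(\xi_{kt})_t$.

\medskip\noindent
Every centered stationary Gaussian sequence has these two symmetries. So do symmetric i.i.d.\ sequences, odd pointwise transformations of centered stationary Gaussian sequences, and sinusoids with uniform phase. The symmetries are preserved under independent sums and under differencing.

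For $t<s$ in $\cT$, apply \eqref{eq:impute} to series $k$ with $\cD=\{t,s\}$ and $\gamma=1/4$. If $\tau=s$, then $\hat y_+$ and $\hat y_-$ both estimate $\Delta_k/2$. If $\tau=t$, they estimate $\Delta_k/2$ and $-\Delta_k/2$. With $\psi(x)=\max\{-1,\min(1,x/2)\}$, we let series $k$ cast the vote
\[
V_k(t,s)=\frac1{2L+1}\sum_{u=-L}^{L}\psi\Big(\frac{\hat y_+}{\hat\sigma_+}\Big)\,\psi\Big(\frac{\hat y_-}{\hat\sigma_-}\Big),\qquad V_k(s,t)=-V_k(t,s),
\]
where the summand is computed at offset $u$. A positive vote favours the second argument. Put
\[
\Lambda(t)=\max_{s\in\cT\setminus\{t\}}\bigg[\frac1{2m}\Big(\max\Big\{0,\sum_{k=1}^mV_k(t,s)\Big\}\Big)^2-2\log|t-s|\bigg].
\]
For $\alpha\in(0,1)$, the estimator and the confidence set are
\[
\hat\tau\in\arg\min_{t\in\cT}\Lambda(t),\qquad \hat\cC_\alpha=\{t\in\cT:\Lambda(t)\le\log(4/\alpha)\}.
\]
Their accuracy is governed by the quantities
\begin{equation}\label{eq:D}
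\rho_{k,w}(h)=\prod_{\pm}\min\Big\{1,\,|\Delta_k|\,\cI_{k,w}(\one_h\pm\one_0)^{1/2}\Big\},\qquad
D_w(h)=\sum_{k=1}^m\rho_{k,w}(h),\qquad h\ge1 .
\end{equation}
The factor with the plus sign measures how well the oracle can find the sign of the jump. The other factor measures how well, given that sign, it can separate two dates at distance $h$.

\begin{theorem}\label{thm:date}\textbf{Oracle inequality for the break date.}
Suppose (A1) and (A3) hold.

\noindent{\bf (a)} For all $m$, $n$, $w\le L$ and $\Delta\in\R^m$, we have $\PP(\tau\in\hat\cC_\alpha)\ge1-\alpha$.

\noindent{\bf (b)} Suppose also that (A2) holds, and that (W) holds with $\gamma=1/4$. With probability at least $1-\alpha$, the set $\hat\cC_\alpha$ contains $\tau$ and $\hat\tau$, and every $t\in\hat\cC_\alpha\setminus\{\tau\}$ satisfies
\begin{equation}\label{eq:upper}
D_w(|t-\tau|)\le C\sqrt{m\log(2|t-\tau|/\alpha)} .
\end{equation}
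\end{theorem}

The same functional limits every procedure, including those built from the true covariances.

\begin{theorem}\label{thm:lower}\textbf{Lower bounds with known spectra.}
Let the errors be Gaussian, with fixed and known laws satisfying (A1)--(A3). Let $\cC$ be any confidence set with $\PP(\tau\in\cC)\ge1-\alpha$ for all $\mu,\Delta\in\R^m$ and $\tau\in\cT$. Below, $\sup$ is over the levels $\mu_k$ and the signs of the jumps.

\noindent{\bf (a)} For all magnitudes $|\Delta_k|$ and all $t,\tau\in\cT$ with $|t-\tau|=h\ge1$,
\[
\sup\PP_\tau(t\in\cC)\ge1-\alpha-\Big\{2\sum_{k=1}^m\rho_{k,4n}(h)^2\Big\}^{1/2}.
\]
{\bf (b)} For all such $t,\tau$ and all $x\in(0,1)$, there are magnitudes with $D_{4n}(h)=x\sqrt m$ for which $\sup\PP_\tau(t\in\cC)\ge1-\alpha-\sqrt2\,x$.

\noindent{\bf (c)} Let the errors be standard Gaussian random walks, with $|\cT|\ge2$ and $m\ge4\log|\cT|$. There are magnitudes with $D_w(h)=2\sqrt{m\log|\cT|}$ for all $w$ and $h$, such that for every $t\in\cT$,
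\[
\max_{\tau\neq t}\,\sup\PP_\tau(t\in\cC)\ge1-\alpha-|\cT|^{-1/4}.
\]
\end{theorem}

\noindent\textbf{Discussion of Theorems \ref{thm:date} and \ref{thm:lower}.}
From now on in this section, $n$ is large and $w$ is the largest integer allowed by (W), so that $w\asymp n/\log n$. Without knowing the spectra, we discard a date at distance $h$ when $D_w(h)\gg\sqrt{m\log 2h}$. With the spectra known, this cannot be guaranteed when $D_{4n}(h)\ll\sqrt m$. These statements hold for each collection of spectra, and not only for a least favourable one. Part (c) shows that the logarithm in \eqref{eq:upper} cannot be deleted.

If a fixed fraction of the series have $\rho_{k,w}(h)$ comparable to the largest one, then $D_w(h)^2/m\asymp\sum_k\rho_{k,w}(h)^2$. In that case part (a) extends the comparison to an oracle that also knows all the magnitudes $|\Delta_k|$.

No choice between small, moderate and large breaks is needed. If \eqref{eq:upper} is violated at every distance, then $\hat\cC_\alpha=\{\tau\}$ with probability at least $1-\alpha$. Theorem \ref{thm:size} then applies at the estimated date, with $\alpha$ added to the exceptional probability.

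\subsection{Illustrative Examples}

\begin{Example}\label{ex:frac}\textbf{Unknown orders of integration.}
Suppose $\xi_k$ has a spectral density $f_k(\lambda)\asymp\sigma_k^2|\lambda|^{2-2d_k}$ on $[-\pi,\pi]$, with $d_k\in[0,1]$. In this example, constants may depend on those in this relation. The value $d_k=0$ corresponds to short memory, $0<d_k<1/2$ to stationary long memory, and $d_k=1$ to a unit root. Let $\zeta_d(x)=\sum_{1\le i\le x}i^{-2d}$. Section \ref{pf:frac} shows that
\begin{equation}\label{eq:frac}
\cI_{k,w}(\one_h+\one_0)\asymp\sigma_k^{-2}\zeta_{d_k}(w),\qquad
\cI_{k,w}(\one_h-\one_0)\asymp\sigma_k^{-2}\zeta_{d_k}(h\wedge w).
\end{equation}
The lower bounds in \eqref{eq:frac} use only the upper bound on $f_k$.

Suppose a fixed fraction of the series have $d_k\le d$ and $|\Delta_k|\ge\delta\sigma_k$. We need not know which series these are, and the others are arbitrary subject to (A1)--(A3). Put $\kappa=m\delta^2$, fix $\alpha$, and let $m\ge C\log n$. By \eqref{eq:upper}, the distance $h$ from $\tau$ to any other point of $\hat\cC_\alpha$ satisfies
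\begin{equation}\label{eq:rate}
\zeta_d(h\wedge w)\le C\log(2h/\alpha)\Big\{\frac1\kappa+\frac m{\kappa^2\zeta_d(w)}\Big\}.
\end{equation}
Conversely, let all series be Gaussian with $d_k=d$ and $|\Delta_k|=\delta\sigma_k$. By Theorem \ref{thm:lower}(a), a date at distance $h$ cannot be reliably discarded if $\zeta_d(h)\le c[\kappa^{-1}+m/\{\kappa^2\zeta_d(n)\}]$. Up to logarithmic factors, the two bounds give the following picture.
\begin{center}
\begin{tabular}{lll}
\hline
 & threshold for $\kappa$ & error above the threshold\\ \hline
$0\le d<1/2$ & $\sqrt m\,/\,n^{1-2d}$ & $\{\kappa^{-1}+m\kappa^{-2}n^{2d-1}\}^{1/(1-2d)}$\\
$1/2\le d\le1$ & $\sqrt m$ & $0$\\ \hline
\end{tabular}
\end{center}
\end{Example}

\begin{Example}\label{ex:cyc}\textbf{Cycles of unknown frequency and amplitude.}
Let $\varepsilon_k$ be Gaussian white noise of variance $\sigma_k^2$, plus at most $w/8$ sinusoids with independent uniform phases. Their frequencies and amplitudes are arbitrary and may differ across series. Then $\Sigma_{k,w}$ is the sum of a matrix bounded by $4\sigma_k^2I$ and a matrix of rank at most $w/4$.

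By Lemma \ref{lem:basic}(b), the quadratic form of $T_\pm$ is at least $2\|v\|^2$ on a subspace of dimension at least $w/2$. Intersect this subspace with the kernel of the low-rank matrix. It follows that $\Sigma_{k,w}^{-1}T_\pm$ has at least $w/4$ eigenvalues no smaller than $1/(2\sigma_k^2)$. By Lemma \ref{lem:basic}(a), $\cI_{k,w}(\one_h\pm\one_0)\ge1/(8\sigma_k^2)$ for all $h$. Hence $\hat\cC_\alpha=\{\tau\}$ with probability at least $1-\alpha$ whenever
\[
\sum_{k=1}^m\min(1,\Delta_k^2/\sigma_k^2)\ge C\sqrt{m\log(n/\alpha)} .
\]
The amplitudes do not appear in this condition, although they can make the noise variance arbitrarily large both in levels and in first differences.
\end{Example}

\subsection{Connections to the results in \citet{BBM17} and later work}

\noindent{\bf (A)} For dependent data, the adaptive intervals of \citet{BBM17} are justified for Gaussian errors with uniformly summable autocovariances. In the two non-degenerate regimes they require $\sqrt n\|\Delta\|_2^2/(m\sqrt{\log m})\to\infty$. Such errors satisfy $f_k(\lambda)\le C\lambda^2$, so Example \ref{ex:frac} applies with $d=0$. Our set has valid coverage without any condition on the signal. When a fixed fraction of the jumps are comparable to the largest one and $m\ge C\log n$, it localizes the break as soon as $n\|\Delta\|_2^2\ge C\sqrt m\,(\log n)^{3/2}$.

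\smallskip\noindent{\bf (B)} In the same setting, the error in \eqref{eq:rate} is $\|\Delta\|_2^{-2}+m/(n\|\Delta\|_2^4)$ up to logarithms. This is the order found by \citet{WS23} under independence over time. For exponentially decaying dependence, Theorem 7(i) of \citet{WZLF26} gives the bound $\sqrt m/\|\Delta\|_2^2+\sqrt n/\|\Delta\|_2$. Both papers allow cross-sectional dependence, which we do not.

\begin{remark}
The results have the following limits. Assumption (A3), which is not needed for Theorem \ref{thm:size}, excludes most non-Gaussian causal linear processes. Since $\rho_{k,w}\le1$, the bound \eqref{eq:upper} is uninformative when fewer than $\sqrt m$ series break. The numerical constants were chosen to simplify the proofs and are not meant for practice. We do not know whether the logarithm in (W) is necessary.
\end{remark}

\section{Proofs}

We omit the index $k$ when a single series is considered, and write $q=|\cD|=|J|\le2$. For $Q$ positive definite, let $\|A\|_Q$ be the Frobenius norm of $Q^{-1/2}AQ^{-1/2}$. If $0\preceq R\preceq xQ^{-1}$ and $0\preceq R'\preceq x'Q^{-1}$, then conjugating by $Q^{1/2}$ and using the Cauchy--Schwarz inequality gives
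\begin{equation}\label{eq:trace}
|\tr(R'ARB)|\le xx'\,\|A\|_Q\|B\|_Q .
\end{equation}

\subsection{Proof of Theorem \ref{thm:size}}\label{pf:size}

The proof rests on three deterministic lemmas, which are proved in Section \ref{sec:aux}. They hold for both $q=1$ and $q=2$.

\begin{lemma}\label{lem:basic}
(a) If $g$ is supported in $\cD$, then $B=H(z)^\top H(g)$ is Toeplitz, so that $FBF=B^\top$. The matrices $T_j$ do not depend on $u$, and $T_0=I$. Both $T_j$ and $S(z)$ commute with $F$. For $g=\sum_ja_jg_j$ we have $H(g)^\top H(g)=T(a)$, and \eqref{eq:expand} holds. Also, $\tr(\Sigma_w^{-1}T_j)=w\,\cI_w(g_j)$.

\noindent(b) We have $w^{-2}I\preceq T_\pm\preceq4I$, and the spectrum of $T_\pm$ is symmetric about $2$. For each $a\ne0$ there is $A\in\cG$ with $|a_j|\le A_j$ for all $j$ and $T(A)\preceq8T(a)$.

\noindent(c) Let $z'=z+\sum_ja_jg_j$. Then $S(z')\preceq2S(z)+2T(a)$. If $T(a)\preceq x^2S(z)$ with $0\le x<1$, then $(1-x)^2S(z)\preceq S(z')\preceq(1+x)^2S(z)$.
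\end{lemma}

We need one further property of the noise. It is used in the analysis only, and depends on a number $\eta\in(0,1]$.

\medskip\noindent
\textbf{(B3)} For all $a\in\R^J$, with $Q=S(z)+T(a)$, $\ \big\|\sum_ja_j\Gamma_j(z)\big\|_Q^2\le\eta\tr\{Q^{-1}T(a)\}$.

\medskip\noindent
Relabel each window $W_u$ as $\{1,\dots,M+w-1\}$. The offset then only determines the position of $\cD$ in the window, with $\min\cD$ at $L+w-u$. For a fixed relabelled vector $z$, the matrix $S(z)$ does not depend on $u$. We write $\Gamma_j^u$ for $\Gamma_j(z)$ at offset $u$.

\begin{lemma}\label{lem:most}
Fix a relabelled vector $z$ such that $S=S(z)$ is positive definite.

\noindent(a) For every symmetric $R$ commuting with $F$, $\ \sum_u\{\tr(R\Gamma_j^u)\}^2\le4qw\tr(RT_jRS)$.

\noindent(b) The fraction of offsets at which one of (B1), (B2), (B3) is violated is at most
\[
\frac\gamma2+\frac{Cw\log(2w)}{\eta L},
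\]
where $C$ is an absolute constant.
\end{lemma}

\begin{lemma}\label{lem:rigid}
Suppose $z$ is balanced and satisfies (B3) with $\sqrt\eta\le1/200$. If $z+\sum_ja_jg_j$ is also balanced, then $\tr\{S(z)^{-1}T(a)\}\le450\,\omega$.
\end{lemma}

We now combine these lemmas. Suppose $\tau\in\cD$, so that $Y=\xi+\sum_j\theta_jg_j$ for some $\theta\in\R^J$. Let the offset $U$ be uniform and independent of the data. Let $z$ be the relabelled restriction of $\xi$ to $W_U$, and let $S=S(z)$. When the imputation does not fail, put $a_j=\theta_j-\hat y_j$, so that $\hat S=S(z+\sum_ja_jg_j)$. Changing $\theta$ only translates $\cB$. Hence the failure event, $a_j$ and $\hat\sigma_j$ are functions of $(z,U)$ alone.

\begin{lemma}\label{lem:impute}
Suppose (A1), (A2) and (W) hold, and let $\eta=c_0^{1/2}\gamma^2$. There is an event $G$ with $\PP(G)\ge1-\gamma$ on which $z$ satisfies (B3), the imputation does not fail, and, for each $j\in J$,
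\begin{gather}
a_j^2\tr(S^{-1}T_j)\le450\,\omega\le\eta/2,\qquad(1-\sqrt\eta)^2S\preceq\hat S\preceq(1+\sqrt\eta)^2S,\label{eq:good1}\\
a_j^2\le\hat\sigma_j^2\le510\,\omega/\tr(S^{-1}T_j).\label{eq:good2}
\end{gather}
Moreover,
\begin{equation}\label{eq:harm}
\E\big[1/\tr(S^{-1}T_j)\big]\le M/\{w\,\cI_w(g_j)\}.
\end{equation}
\end{lemma}

\begin{proof}
By stationarity, $z$ is independent of $U$. The polynomial $\det S(z)$ is not identically zero, since $S(z)=I$ when $z$ is the $w$th unit vector. By (A2), $S$ is almost surely positive definite. Let $G$ be the event that $z$ is balanced and satisfies (B3) at offset $U$. Conditioning on $z$ and using Lemma \ref{lem:most}(b) and (W),
\[
\PP(G^c)\le\gamma/2+Cc_0^{1/2}\gamma\le\gamma .
\]
By (W), $\omega\le2c_0\gamma^2$. So $900\,\omega\le\eta\le200^{-2}$ when $c_0$ is small.

On $G$ we have $\theta\in\cB$. By Lemma \ref{lem:rigid}, every $y\in\cB$ satisfies $(\theta_j-y_j)^2\tr(S^{-1}T_j)\le450\,\omega$. The midpoint $\hat y_j$ satisfies the same bound. Consequently
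\[
T(a)\preceq\tr\{S^{-1}T(a)\}\,S\preceq\eta S,
\]
and Lemma \ref{lem:basic}(c) gives the rest of \eqref{eq:good1}. In particular $\hat S$ is invertible. Then \eqref{eq:good2} follows from $450\le500(1-\sqrt\eta)^2$ and $500(1+\sqrt\eta)^2\le510$.

Finally, $\E S=M\Sigma_w$, and by the Cauchy--Schwarz inequality
\[
\{\tr(\Sigma_w^{-1}T_j)\}^2\le\tr(S^{-1}T_j)\,\tr(\Sigma_w^{-1}S\Sigma_w^{-1}T_j).
\]
Dividing by $\tr(S^{-1}T_j)$ and taking expectations gives \eqref{eq:harm}.
\end{proof}

For the theorem, take $\cD=\{\tau\}$, so that $\theta_0=\Delta$ and $M=2L+w\le3L$. Write $\cI=\cI_w(\one_\tau)$, $\vartheta=\tr S^{-1}$, $\Gamma=\Gamma_0(z)$ and $a=a_0$. By \eqref{eq:harm},
\begin{equation}\label{eq:three}
\E[\omega/\vartheta]\le3/(\gamma\cI).
\end{equation}
\textbf{Proof of (b).} This follows from \eqref{eq:good2} and \eqref{eq:three}.

\smallskip\noindent
\textbf{Proof of (a).} Since $\Gamma_0(Y)=\Gamma+2\Delta I$, on $G$ we have
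\[
\hat\Delta-\Delta=\tr(\hat S^{-1}\Gamma)/(2\tr\hat S^{-1}),\qquad\hat S=S+a\Gamma+a^2I .
\]
Dividing (B3) by the square of its argument and letting that argument tend to zero gives $\|\Gamma\|_S^2\le\eta\vartheta$. Put $N_0=a^2\vartheta\le\min(\eta,450\,\omega)$. Then $\|a\Gamma\|_S\le\sqrt{\eta N_0}$ and $\|a^2I\|_S\le N_0\le\sqrt{\eta N_0}$. As $\hat S^{-1}\preceq2S^{-1}$, inequality \eqref{eq:trace} yields
\[
|\tr\{(S^{-1}-\hat S^{-1})\Gamma\}|=|\tr\{\hat S^{-1}(a\Gamma+a^2I)S^{-1}\Gamma\}|\le4\eta\sqrt{N_0\vartheta}\le90\,\eta\sqrt{\omega\vartheta}.
\]
Together with \eqref{eq:good1}, this shows that on $G$
\begin{equation}\label{eq:err}
|\hat\Delta-\Delta|\le(1+\sqrt\eta)^2\Big\{\frac{|\tr(S^{-1}\Gamma)|}{2\vartheta}+45\,\eta\sqrt{\omega/\vartheta}\Big\}.
\end{equation}
Apply Lemma \ref{lem:most}(a) conditionally on $z$, with $q=1$ and $R=S^{-1}$, and then use \eqref{eq:harm}:
\[
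\E\Big[\frac{\{\tr(S^{-1}\Gamma)\}^2}{4\vartheta^2}\Big]\le\frac w{2L+1}\,\E\Big[\frac1\vartheta\Big]\le\frac{1+w/L}{\cI}.
\]
By \eqref{eq:three}, \eqref{eq:err} and Minkowski's inequality,
\[
\cI\;\E[(\hat\Delta-\Delta)^2I(G)]\le(1+\sqrt\eta)^4\big(\sqrt{1+w/L}+80\,\eta/\sqrt\gamma\,\big)^2 .
\]
Each of $\sqrt\eta$, $w/L$ and $\eta/\sqrt\gamma$ is at most $2c_0^{1/4}\gamma$. The right side is therefore at most $1+\gamma$ for small $c_0$. \qed

\subsection{Proof of Proposition \ref{prop:full}}\label{pf:full}

Take $\tau=0$. Let $\lambda_1,\dots,\lambda_p$ be uniform on $(0,\pi)$, and let $\Delta,Z_i,Z_i'$ be standard normal, all independent. Put
\[
\xi_t=\sum_{i=1}^p(Z_i\cos\lambda_it+Z_i'\sin\lambda_it),\qquad
\prod_{i=1}^p(x+x^{-1}-2\cos\lambda_i)=\sum_{|t|\le p}\beta_tx^t .
\]
Here $\beta_t=\beta_{-t}$ is a polynomial of degree $p-|t|$ in the variables $\cos\lambda_i$. Thus $\beta_0,\dots,\beta_p$ are linearly independent polynomials, and $\beta_0\ne0$ almost surely.

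Given distinct $\lambda_i$, the vector $(\xi_t)_{|t|\le p}$ is a non-degenerate Gaussian vector in the hyperplane orthogonal to $\beta$. Hence $Y=\xi+\Delta\one_0$ has a density on $\R^{2p+1}$ given $\lambda$, and the law of $\lambda$ given $Y$ is absolutely continuous. Also $\Delta=\sum_t\beta_tY_t/\beta_0$. Since $Y_p+Y_{-p}\ne0$ almost surely, the equation $\Delta=x$ is, for every $x$, a non-trivial polynomial equation in the $\cos\lambda_i$. So the law of $\Delta$ given $Y$ has no atoms.

Now add independent $N(0,\epsilon^2)$ variables to $\xi$. Given $\lambda$, the noise is Gaussian and satisfies (A1) and (A2), and $\sqrt v\le\epsilon\|\beta\|/|\beta_0|$. An estimator based on the perturbed data is a randomized function of $Y$. For every $K'>0$, its success probability, averaged over $\lambda$ and $\Delta$, is therefore at most
\[
\PP(\|\beta\|>K'|\beta_0|)+\E\sup_x\PP(|\Delta-x|\le KK'\epsilon\mid Y).
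\]
Let $\epsilon\to0$ and then $K'\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:date}}\label{pf:date}

\textbf{The mean of a vote.} Fix a series and a pair $\cD=\{t,s\}$, $t<s$, that contains $\tau$. Use the notation introduced before Lemma \ref{lem:impute}. We have $\theta_+=\Delta/2$. Also $\theta_-=\Delta/2$ if $\tau=s$, and $\theta_-=-\Delta/2$ if $\tau=t$.

Replacing a sequence by its negative leaves $S(\cdot)$ unchanged and changes the signs of $\Gamma_\pm(\cdot)$. The reflection $i\mapsto t+s-i$ maps $W_u$ onto $W_{-u}$, fixes $g_+$ and changes the sign of $g_-$. It reverses the rows and columns of $H(\cdot)$. So it leaves $S(\cdot)$ unchanged and, by Lemma \ref{lem:basic}(a), leaves $\Gamma_+(\cdot)$ unchanged and changes the sign of $\Gamma_-(\cdot)$.

Both operations therefore preserve balance, the failure event and $\hat\sigma_\pm$. They send $(a_+,a_-)$ to $(-a_+,-a_-)$ and to $(a_+,-a_-)$, respectively. By (A1), (A3) and the symmetry of $U$, both preserve the law of $(\xi,U)$. Hence we may average over the signs of $a_+$ and $a_-$ separately. With $\bar\psi(x,e)=\{\psi(x+e)+\psi(x-e)\}/2$, this gives
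\[
\E V(t,s)=\E\prod_{j=\pm}\bar\psi(\theta_j/\hat\sigma_j,\,a_j/\hat\sigma_j),
\]
where the product is read as zero on the failure event.

The function $\bar\psi$ is odd and non-decreasing in $x$. Writing $t'$ for the element of $\cD$ other than $\tau$, we obtain in both cases
\begin{equation}\label{eq:mean}
\E V(t',\tau)=\E\prod_{j=\pm}\bar\psi\Big(\frac{|\Delta|}{2\hat\sigma_j},\frac{a_j}{\hat\sigma_j}\Big),
\end{equation}
and the integrand is non-negative.

Under the assumptions of (b), apply Lemma \ref{lem:impute} with $\gamma=1/4$, and apply Markov's inequality to \eqref{eq:harm}. With probability at least $3/4-2/8=1/2$, the event $G$ occurs and $1/\tr(S^{-1}T_j)\le8n/\{w\cI_w(g_j)\}$ for both $j$. On this event \eqref{eq:good2} gives $a_j^2\le\hat\sigma_j^2\le C/\cI_w(g_j)$, because $n/L\le6/c^*$. For $|e|\le1$ and $x\ge0$ we have $\bar\psi(x,e)\ge\min(x,1)/2$. Thus \eqref{eq:mean} implies
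\begin{equation}\label{eq:drift}
\E V_k(t',\tau)\ge c\,\rho_{k,w}(|t'-\tau|).
\end{equation}

\noindent\textbf{Pooling the votes.} For $t\ne\tau$, let
\[
Z_t=\sum_{k=1}^mV_k(t,\tau),\qquad x_t=\{2m\log(4|t-\tau|^2/\alpha)\}^{1/2}.
\]
The summands are independent and lie in $[-1,1]$. By Hoeffding's inequality,
\[
\PP(Z_t<\E Z_t-x_t\text{ for some }t\ne\tau)\le\sum_{t\ne\tau}\frac\alpha{4|t-\tau|^2}\le\alpha .
\]
Work on the complementary event. By \eqref{eq:mean}, $\E Z_t\ge0$, so $\sum_kV_k(\tau,t)=-Z_t\le x_t$ for all $t\ne\tau$. This says that $\tau\in\hat\cC_\alpha$, and proves (a). Since $\Lambda(\hat\tau)\le\Lambda(\tau)$, also $\hat\tau\in\hat\cC_\alpha$. If $t\in\hat\cC_\alpha\setminus\{\tau\}$, then $Z_t\le x_t$, and hence $\E Z_t\le2x_t$. By \eqref{eq:drift}, this proves (b). \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

Give the levels $\mu_k$ independent $N(0,K^2)$ priors. As $K\to\infty$, the total variation distance between the law of $(X_{k1},Y_k)$ and the product of $N(0,K^2)$ with the law of $Y_k$ tends to zero. It is therefore enough to compare the laws of the increments. Give the jumps independent uniform signs.

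\smallskip\noindent
\textbf{Proof of (a).} Enlarge $\{1,\dots,n-1\}$ to an interval $\Omega_0$ of length $\ell\le2n$ that is symmetric about $(t+\tau)/2$. Observing the increments on $\Omega_0$ can only increase the total variation distance. Fix a series and take $\cD=\{t,\tau\}$. Since $\Sigma_\ell$ commutes with reversal, $g_+^\top\Sigma_\ell^{-1}g_-=0$. Put
\[
\phi_\pm=\tfrac12|\Delta|\,(g_\pm^\top\Sigma_\ell^{-1}g_\pm)^{1/2},\qquad
Z_\pm=g_\pm^\top\Sigma_\ell^{-1}Y\big/(g_\pm^\top\Sigma_\ell^{-1}g_\pm)^{1/2}.
\]
Under the law of the noise, $Z_+$ and $Z_-$ are independent and standard normal. Relative to that law, the mixtures for the two dates have densities
\[
\Big\{\prod_{j=\pm}e^{-\phi_j^2/2}\cosh(\phi_jZ_j)\Big\}\big\{1\pm\tanh(\phi_+Z_+)\tanh(\phi_-Z_-)\big\}.
\]
The first factor is the density of a law under which $Z_+$ and $Z_-$ are independent. Denote expectation under this law by $\E_*$. Then $\E_*Z_j^2=1+\phi_j^2$, and so $\E_*\tanh^2(\phi_jZ_j)\le\min(1,2\phi_j^2)$. By \eqref{eq:compare}, $2\phi_j^2\le\Delta^2\cI_{4n}(g_j)$. The Hellinger affinity of the two mixtures for series $k$ is thus
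\[
\E_*\{1-\tanh^2(\phi_+Z_+)\tanh^2(\phi_-Z_-)\}^{1/2}\ge1-\prod_{j=\pm}\E_*\tanh^2(\phi_jZ_j)\ge1-\rho_{k,4n}(h)^2 .
\]
Affinities multiply over independent series, and two laws with affinity $b$ are at total variation distance at most $\{2(1-b)\}^{1/2}$. The distance between the two panel mixtures is therefore at most $\{2\sum_k\rho_{k,4n}(h)^2\}^{1/2}$. Under the mixture with date $t$, the event $t\in\cC$ has probability at least $1-\alpha$. This proves (a).

\smallskip\noindent
\textbf{Proof of (b).} As $|\Delta_k|$ increases, $\rho_{k,4n}(h)$ moves continuously from $0$ to $1$. Choose $|\Delta_k|$ so that it equals $x/\sqrt m$, and apply (a).

\smallskip\noindent
\textbf{Proof of (c).} Here $\cI_{k,w}(\one_h\pm\one_0)=2$. Take $|\Delta_k|=\delta$ with $m\delta^4=\log|\cT|$. Then $2\delta^2\le1$ and $D_w(h)=2m\delta^2=2\sqrt{m\log|\cT|}$. Under $\Delta=0$, the likelihood ratios $\prod_ke^{-\delta^2/2}\cosh(\delta Y_{k\tau})$ are independent over $\tau$. They have mean one and second moment $\cosh^m(\delta^2)\le|\cT|^{1/2}$. Their average over $\tau\ne t$ has variance at most $2|\cT|^{-1/2}$. The corresponding mixture is thus within $|\cT|^{-1/4}$ of the law with $\Delta=0$ in total variation. Under the latter law, $t\in\cC$ with probability at least $1-\alpha$. \qed

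\subsection{Justification of Example \ref{ex:frac}}\label{pf:frac}

Take $\sigma=1$, and put $\beta=2-2d\in[0,2]$. Let
\[
K(\lambda)=\sup_p\ |p(\lambda)|^2\Big/\int_{-\pi}^\pi|p|^2f,
\]
where the supremum is over non-zero $p(x)=\sum_{0\le l<w}p_le^{\mathrm{i}lx}$. Then $K(\lambda)$ is the Hermitian form of $\Sigma_w^{-1}$ at the vector $(e^{\mathrm{i}l\lambda})_{0\le l<w}$. By Parseval's identity,
\[
\cI_w(g)=\frac1{2\pi w}\int_{-\pi}^\pi|\hat g|^2K,
\]
where $\hat g$ is the Fourier transform of $g$. We claim that $K\asymp w/\varphi$, where $\varphi(\lambda)=(|\lambda|+1/w)^\beta$. This is a standard estimate for doubling weights \citep{MT00}, and we include a short proof.

With distances measured on the circle, $\varphi(x)\le\varphi(\lambda)(1+w|x-\lambda|)^2$ for all $x$ and $\lambda$. Let $p_\lambda(x)$ be the average of $e^{\mathrm{i}l(x-\lambda)}$ over $0\le l<\lceil w/2\rceil$. Then $p_\lambda(\lambda)=1$ and $|p_\lambda(x)|\le C/(1+w|x-\lambda|)$. The choice $p=p_\lambda^2$ gives $K(\lambda)\ge cw/\varphi(\lambda)$.

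Conversely, every admissible $p$ satisfies $\sup|p|^2\le(w/2\pi)\int|p|^2$. The interval $|x|\le1/w$ therefore carries at most the fraction $1/\pi$ of $\int|p|^2$, and so $\int|p|^2\varphi\le C\int|p|^2f$. Applying the same supremum bound to $pp_\lambda$, which has fewer than $2w$ terms,
\[
|p(\lambda)|^2\le\frac w\pi\int|pp_\lambda|^2\le\frac{Cw}{\varphi(\lambda)}\int|p|^2\varphi\le\frac{Cw}{\varphi(\lambda)}\int|p|^2f .
\]
This proves the claim.

The two quantities in \eqref{eq:frac} are thus of the orders $\int_0^\pi\cos^2(h\lambda/2)/\varphi$ and $\int_0^\pi\sin^2(h\lambda/2)/\varphi$. The function $1/\varphi$ is non-increasing on $[0,\pi]$, and it varies by a factor of at most $4$ on each interval $[l\pi/h,(l+1)\pi/h]$ with $l\ge1$. Hence these integrals are of the orders $\int_0^\pi1/\varphi$ and $\int_0^\pi\min(1,h^2\lambda^2)/\varphi$. Put $x=w$ for the first and $x=h\wedge w$ for the second. The range $[1/x,\pi]$ contributes a term of order $\int_{1/x}^\pi\lambda^{-\beta}d\lambda\asymp\zeta_d(x)$. The range $[0,1/x]$ contributes at most $x^{1-2d}\le\zeta_d(x)$. This proves \eqref{eq:frac}. \qed

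\section{Proofs of auxiliary lemmas}\label{sec:aux}

Throughout this section the window is relabelled as $\{1,\dots,M+w-1\}$. Then $H(z)_{il}=z_{i+l-1}$ for $i\le M$ and $l\le w$, and $\cD\subset\{w,\dots,M\}$ at every offset.

\subsection{Proof of Lemma \ref{lem:basic}}

\textbf{(a)} Every interval of length $w$ that meets $\cD$ lies in the window. Hence
\[
\{H(z)^\top H(g)\}_{ll'}=\sum_{p\in\cD}g_p\,z_{p+l-l'},
\]
which depends only on $l-l'$. Any Toeplitz matrix $B$ satisfies $FBF=B^\top$. Taking $z=g$ shows that $H(g)^\top H(g)$ is symmetric and Toeplitz, and that it is unchanged when $g$ is translated. It equals $I$ for $g=\one_p$ with $p\in\cD$. The matrix $S(z)$ commutes with $F$ by construction. Further,
\[
H(g_+)^\top H(g_-)+H(g_-)^\top H(g_+)=2H(\one_s)^\top H(\one_s)-2H(\one_t)^\top H(\one_t)=0 .
\]
So $H(g)^\top H(g)=T(a)$ for $g=\sum_ja_jg_j$, and \eqref{eq:expand} follows by expanding the square. Finally, the non-zero rows of $H(g_j)$ are exactly the non-zero vectors $(g_j)_\Omega$ in \eqref{eq:info}. This gives the trace formula.

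\smallskip\noindent
\textbf{(b)} We have $T_\pm=2I\pm E$, where $E$ is the adjacency matrix of the graph on $\{1,\dots,w\}$ that joins points at distance $s-t$. This graph is a disjoint union of paths with at most $w$ vertices. A path with $p$ vertices has eigenvalues $2\cos\{\pi i/(p+1)\}$, $1\le i\le p$. This gives the symmetry of the spectrum and the upper bound. The lower bound follows from
\[
2-2\cos\frac\pi{w+1}\ge\frac4{(w+1)^2}\ge\frac1{w^2}.
\]

For $q=1$, round $|a_0|$ up to a power of two. For $q=2$, suppose $|a_+|\ge|a_-|$; the other case is symmetric. Let $A_+$ be $|a_+|$ rounded up to a power of two, and let $A_-$ be $\max(|a_-|,2^{-r}A_+)$ rounded up in the same way. Then $A\in\cG$. Either $A_-\le2|a_-|$, or $A_-=2^{-r}A_+\le A_+/(2w)$. In the second case $A_-^2T_-\preceq A_+^2T_+$. In both cases $T(A)\preceq8T(a)$.

\smallskip\noindent
\textbf{(c)} For fixed $v\in\R^w$, the map $z\mapsto\{v^\top S(z)v\}^{1/2}$ is a seminorm, and $S(\sum_ja_jg_j)=T(a)$. Both assertions follow from the triangle inequality. \qed

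\subsection{Proof of Lemma \ref{lem:most}}

Write $H=H(z)$. Fix $a\ne0$, and let $T=T(a)$, which is positive definite. Let $g^u$ be $\sum_ja_jg_j$ at offset $u$, and put
\[
B_u=H^\top H(g^u),\qquad\Gamma^u=B_u+B_u^\top=\sum_ja_j\Gamma_j^u .
\]
The matrices $S$ and $T$ commute with $F$, so they can be diagonalized simultaneously on each eigenspace of $F$. This gives a basis $e_1,\dots,e_w$ and numbers $s_i>0$ with
\[
e_i^\top Te_l=I(i=l),\qquad e_i^\top Se_l=s_iI(i=l),\qquad Fe_i=\pm e_i .
\]
In particular $T^{-1}=\sum_ie_ie_i^\top$.

Let $\chi_i=H(g^0)e_i$, extended by zero to $\Z$. The sequences $\chi_i$ are orthonormal. They are all supported in the set $\mathcal E$ of rows whose block meets $\cD$ at offset zero, and $|\mathcal E|\le qw$. At offset $u$ we have $H(g^u)e_i=\chi_i(\cdot+u)$. We also use the identity $\tr(AH^\top H)=\tr(AS)$, valid for every $A$ that commutes with $F$.

\smallskip\noindent
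\textbf{Proof of (a).} Let $f_i=HRTe_i$, extended by zero to $\Z$. Then
\[
\tfrac12\tr(R\Gamma^u)=\tr(T^{-1}TRB_u)=\sum_{i=1}^w\langle f_i,\chi_i(\cdot+u)\rangle .
\]
Regard the right side as a function of $u\in\Z$. The squared modulus of its Fourier transform is at most $\sum_i|\hat f_i(\lambda)|^2\sum_i|\hat\chi_i(\lambda)|^2$. By Bessel's inequality in $\ell^2(\mathcal E)$, the second sum is at most $|\mathcal E|\le qw$. Parseval's identity now gives
\[
\sum_u\{\tr(R\Gamma^u)\}^2\le4qw\sum_i\|f_i\|^2=4qw\tr(RTRH^\top H)=4qw\tr(RTRS).
\]
Taking $a$ to be a coordinate vector proves (a).

\smallskip\noindent
\textbf{Proof of (b), condition (B1).} Apply (a) with $R=S^{-1}$. For each $j$, at most $4qw/(16\omega)\le\gamma L/2$ offsets violate (B1). So the fraction of violating offsets is at most $\gamma/2$.

\smallskip\noindent
\textbf{Condition (B2).} For $A\in\cG$, write $P=T(A)$ and $R=(S+P)^{-1}$. By (a),
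\[
\sum_u\Big\{\sum_jA_j|\tr(R\Gamma^u_j)|\Big\}^2\le16\,w\tr(RPRS).
\]
The number of offsets that violate (B2) at $A$ is therefore at most
\begin{equation}\label{eq:count}
Cw\tr(RPRS)/\{1+\tr(RP)\}^2 .
\end{equation}
The grid $\cG$ is a union of at most $2r+1$ rays $\{2^iA:i\in\Z\}$. Fix one ray, and let $x_1,\dots,x_w>0$ be the eigenvalues of $T(A)^{-1}S$. At its $i$th point, $\tr(RP)$ and $\tr(RPRS)$ equal
\[
N_i=\sum_l\frac{4^i}{4^i+x_l}\qquad\text{and}\qquad\nu_i=\sum_l\frac{4^ix_l}{(4^i+x_l)^2},
\]
respectively. Termwise comparison gives $N_i-N_{i-1}\ge3\nu_i/4$. Hence
\[
\sum_{i\in\Z}\frac{\nu_i}{(1+N_i)^2}\le\frac43\sum_{i\in\Z}\Big(\frac1{1+N_{i-1}}-\frac1{1+N_i}\Big)\le\frac43 .
\]
This bound does not depend on the range of the eigenvalues. Summing \eqref{eq:count} over $\cG$, at most $Cw(2r+1)$ offsets violate (B2).

\smallskip\noindent
\textbf{Condition (B3).} Let $\Pi_u$ be the coordinate projection onto the rows in $\mathcal E-u$, and let $S_u=H^\top\Pi_uH$. These matrices do not depend on $a$. Each row belongs to at most $2w$ of the sets $\mathcal E-u$. So, for positive semidefinite $A$ commuting with $F$,
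\begin{equation}\label{eq:cover}
\sum_u\tr(AS_u)\le2w\tr(AS).
\end{equation}
Fix $a\neq0$ and $u$, and put $b_{il}=e_i^\top B_ue_l=\langle He_i,\chi_l(\cdot+u)\rangle$. By Bessel's inequality, $\sum_lb_{il}^2\le e_i^\top S_ue_i$. Since $B_u^\top=FB_uF$ and $Fe_i=\pm e_i$, we have $|b_{li}|=|b_{il}|$. With $Q=S+T$, it follows that
\[
\|\Gamma^u\|_Q^2=\sum_{i,l}\frac{(b_{il}+b_{li})^2}{(1+s_i)(1+s_l)}\le4\sum_{i,l}\frac{b_{il}^2}{(1+s_i)^2}\le4\sum_i\Big(\frac1{s_i}-\frac1{1+s_i}\Big)e_i^\top S_ue_i .
\]
The first inequality uses $2xy\le x^2+y^2$ and the symmetry of $b_{il}^2$. The last expression equals $4N_u(a)$, where we define
\[
N_u(a)=\tr\{(S^{-1}-Q^{-1})S_u\},\qquad N(a)=\tr\{(S^{-1}-Q^{-1})S\}=\tr\{Q^{-1}T(a)\}.
\]
Thus (B3) holds at offset $u$ if $\sup_{a\ne0}N_u(a)/N(a)\le\eta/4$. We show that
\begin{equation}\label{eq:max}
\sum_u\ \sup_{a\ne0}\frac{N_u(a)}{N(a)}\le8w(r+1).
\end{equation}
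Both $N_u(a)$ and $N(a)$ are non-decreasing in each $|a_j|$, and $0<N(a)<w\le2^{r-1}$ for $a\neq0$. We split the supremum into $r+1$ parts according to the value of $N(a)$.

First let $N(a)\le1/2$. Then $T(a)\preceq S$, and so $N(a)\ge\frac12\tr\{S^{-1}T(a)\}$. Also $S^{-1}-Q^{-1}\preceq S^{-1}T(a)S^{-1}$. Therefore
\[
\frac{N_u(a)}{N(a)}\le2\sum_j\frac{\tr(S^{-1}T_jS^{-1}S_u)}{\tr(S^{-1}T_j)} .
\]
By \eqref{eq:cover}, the right side sums over $u$ to at most $8w$.

Next let $x/2<N(a)\le x$, where $x\in\{1,2,4,\dots,2^{r-1}\}$. If $x\ge w$, use $N_u(a)\le\tr(S^{-1}S_u)$. By \eqref{eq:cover}, this bound sums over $u$ to at most $2w^2\le2wx$. If $x<w$, note that $N$ increases continuously and strictly from $0$ to $w$ along each positive coordinate axis. Let $a_j^x$ be the point of the $j$th axis at which it equals $x$, and let $a^x=(a_j^x)_{j\in J}$. By monotonicity $|a_j|\le a_j^x$, and hence $N_u(a)\le N_u(a^x)$. Moreover,
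\[
N(a^x)\le\sum_j\tr\big[\{S+(a^x_j)^2T_j\}^{-1}(a^x_j)^2T_j\big]\le2x .
\]
By \eqref{eq:cover}, $\sum_uN_u(a^x)\le4wx$. In either case, this part contributes at most $8w$ to the left side of \eqref{eq:max}.

This proves \eqref{eq:max}. Hence at most $32w(r+1)/\eta$ offsets violate (B3). Since $r\le C\log(2w)$, adding the three counts proves (b). \qed

\subsection{Proof of Lemma \ref{lem:rigid}}

Assume $a\ne0$. Write $z'=z+\sum_ja_jg_j$, $S=S(z)$, $S'=S(z')$ and $T=T(a)$. Put
\[
\Gamma=\sum_ja_j\Gamma_j(z),\qquad\Gamma'=\sum_ja_j\Gamma_j(z'),\qquad Q=S+T,\qquad N=\tr(Q^{-1}T).
\]
By Lemma \ref{lem:basic}(a), $S'=S+\Gamma+T$ and $\Gamma'=\Gamma+2T$. For $P\succeq0$, let $R=(S+P)^{-1}$ and $R'=(S'+P)^{-1}$. Since $R-R'=R'(\Gamma+T)R$,
\[
\tr(R'\Gamma')-\tr(R\Gamma)=2\tr(R'T)-\tr\{R'(\Gamma+T)R\Gamma\}.
\]
By (B3), $\|\Gamma\|_Q^2\le\eta N$. Since $T\preceq Q$, also $\|T\|_Q^2\le N$. So if $R\preceq xQ^{-1}$ and $R'\preceq x'Q^{-1}$, then \eqref{eq:trace} and $2\sqrt\eta\le1/100$ give
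\begin{equation}\label{eq:mono}
2\tr(R'T)-\frac{xx'}{100}\,N\le|\tr(R\Gamma)|+|\tr(R'\Gamma')| .
\end{equation}

\noindent\textbf{Step 1: $N<1/5$.} Take $P=T(A)$ with $A$ from Lemma \ref{lem:basic}(b), so that $T\preceq P\preceq8T$. Then $R\preceq Q^{-1}$. Applying Lemma \ref{lem:basic}(c) in both directions,
\[
Q\preceq2S'+3T\preceq3(S'+P),\qquad S'+P\preceq2S+10T\preceq10Q .
\]
Hence $Q^{-1}/10\preceq R'\preceq3Q^{-1}$, and the left side of \eqref{eq:mono} is at least $(0.2-0.03)N=0.17N$. Both $z$ and $z'$ satisfy (B2) at $A$, and $|a_j|\le A_j$. The right side is therefore at most
\[
\frac{2+\tr(RP)+\tr(R'P)}{500}\le\frac{2+32N}{500}.
\]
Thus $85N\le2+32N$, which implies $N<1/5$.

\smallskip\noindent
\textbf{Step 2: the bound.} By Step 1, $T\preceq Q/5$, that is, $T\preceq S/4$. Hence $Q\preceq5S/4$, and $S/4\preceq S'\preceq9S/4$ by Lemma \ref{lem:basic}(c). Take $P=0$, so that \eqref{eq:mono} holds with $x=5/4$ and $x'=5$. Put $N_0=\tr(S^{-1}T)\ge N$. The left side of \eqref{eq:mono} is at least $(8/9-1/16)N_0\ge0.8N_0$. By (B1) and the Cauchy--Schwarz inequality,
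\[
|\tr(S^{-1}\Gamma)|\le(32\,\omega N_0)^{1/2},\qquad
|\tr(S'^{-1}\Gamma')|\le\{32\,\omega\tr(S'^{-1}T)\}^{1/2}\le2(32\,\omega N_0)^{1/2}.
\]
So $0.8N_0\le3(32\,\omega N_0)^{1/2}$, which gives $N_0\le450\,\omega$. \qed

\end{document}
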